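# Optimal Landmark Rates for Cross-Domain Metric Sampling in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A distance function can be transferred from one domain to another by describing each target instance through its relevance to $n$ source landmarks. Qi, Aggarwal and Huang showed that the resulting similarity converges at rate $n^{-1/2}$ for each fixed pair of targets. In this paper, we determine the best possible rates for their model, in which relevance is logistic and regularized by the trace norm. Selecting the landmarks from a larger sample, with their formula unchanged, gives rate $n^{-1}$ for all pairs at once. So does keeping their random landmarks and refitting the kernel matrix. Doing both gives $n^{-3/2}$ for all pairs and $n^{-2}$ for a fixed pair. The bounds hold for every source distribution and every bounded source kernel, with no dependence on dimension and no $\log n$ factors. We extend them to every Schatten exponent $0<q<\infty$ and prove matching lower bounds.

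## 1 Introduction

Similarity is easier to measure in some domains than in others. Cross-domain metric sampling [15] exploits this by comparing two images through the text documents relevant to them. The exact similarity is an expectation over all documents, and it is approximated using $n$ landmark documents. Each image is then stored as $n$ relevance scores, so it is important to know how few landmarks suffice.

The main theorem of [15] gives error $O(n^{-1/2})$ for one pair of images chosen in advance. It uses only the fact that relevance scores lie in $[0,1]$. However, the scores learned in that paper have more structure. They are logistic functions of a bilinear form whose trace norm is penalized.

In this paper, we show that this structure permits much faster convergence. The number of landmarks needed for error $\varepsilon$ falls from order $\varepsilon^{-2}$ to $\varepsilon^{-1/2}$ for a fixed pair, and to $\varepsilon^{-2/3}$ for all pairs simultaneously. Two obstacles must be overcome. The source kernel need not be smooth, and the Taylor series of the logistic function diverges beyond radius $\pi$. Our main tool is an exact factorization, which shows that the logistic function preserves the summability of singular values however large its argument is.

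Section 2 defines the problem and states the results. Section 3 proves the factorization and constructs the landmarks. We discuss earlier work in Section 4, prove the lower bounds in Section 5, and conclude in Section 6.

## 2 Problem Definition and Convergence Rates

Target instances $x$ and source instances $y$ lie in the unit balls of two Euclidean spaces of arbitrary dimensions. The source instances follow a distribution $p$. The source kernel is $k(y,\tilde y)=\langle\phi(y),\phi(\tilde y)\rangle$, where $\phi$ is a measurable map into a separable Hilbert space $\mathcal H$ and $k(y,y)\le B$. As in [15], the transfer function and the target similarity are

$$T(x,y)=f(x^\top Sy),\qquad f(t)=1/(1+e^{-t}),\tag{2.1}$$

$$s(x,\tilde x)=\iint T(x,y)\,T(\tilde x,\tilde y)\,k(y,\tilde y)\,dp(y)\,dp(\tilde y).\tag{2.2}$$

The matrix $S$ is fixed. Balls of other radii can be handled by rescaling it.

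Given landmarks $y_1,\dots,y_n$, put $v(x)=(T(x,y_1),\dots,T(x,y_n))^\top$. We consider estimators

$$\hat s(x,\tilde x)=v(x)^\top M\,v(\tilde x),\tag{2.3}$$

where the landmarks and $M$ are chosen before the pair is seen. In [15] the landmarks are i.i.d. and $M=K/n^2$, with $K=[k(y_i,y_j)]$. Theorem 2 of [15] bounds the error at a fixed pair by $O(B\sqrt{\ln(2/\mu)/n})$ with probability $1-\mu$.

The distribution $p$ remains unknown, and we observe a *pool* of $N\ge n\ge2$ independent draws from it. The pool may be used to select the landmarks, to fit $M$, or both. This gives the four designs of Table 1.

**Table 1:** The rates $r_n$. The trace norm is the case $q=1$.

| Design | Landmarks | Matrix $M$ | Fixed pair | All pairs |
|---|---|---|---|---|
| I | i.i.d. | $K/n^2$ | $n^{-1/2}$ (from [15]) | $n^{-1/2}$ |
| II | selected | $K/n^2$ | $n^{-1}$ | $n^{-\min(1,\,1/2+1/q)}$ |
| III | i.i.d. | fitted | $n^{-1}$ | $n^{-\min(1,\,1/2+1/q)}$ |
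| IV | selected | fitted | $n^{-1-1/q}$ | $n^{-1/2-1/q}$ |

Let $\gamma_i$ be the nonzero singular values of $S$, and define

$$\|S\|_q=\Big(\sum_i\gamma_i^q\Big)^{1/q},\qquad D_q(S)=2\prod_i(1+\gamma_i^q)\le2\exp(\|S\|_q^q).\tag{2.4}$$

Throughout, $C$ denotes absolute constants and $C_q$ denotes constants depending only on $q$.

**THEOREM 1.** *Let $0<q<\infty$. For every $p$, $k$ and $S$, each design of Section 3.2 returns a positive semi-definite $M$. For every $\mu\in(0,1)$, with probability at least $1-\mu$,*

$$|\hat s(x,\tilde x)-s(x,\tilde x)|\le B\,D_q(S)^{C_q}\Big(\ell\,r_n+\sqrt{\ell/N}\Big),\qquad \ell=\ln(e/\mu).\tag{2.5}$$

*With the fixed-pair rate of Table 1, this holds for any given pair. With the all-pairs rate, it holds for all pairs simultaneously. In Design I, $\ell\,r_n$ can be replaced by $\sqrt{\ell/n}$.*

For the lower bounds, "selected" allows any randomized choice of landmarks from the support of $p$, and "fitted" allows any matrix. The estimator may know $p$.

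**THEOREM 2.** *Let $0<q<\infty$ and $k\equiv1$.*

*(a) For every $\Lambda>0$ there is $c=c(q,\Lambda)>0$ with the following property. For every $n$ and every entry of Table 1, there are $p$ and $S$ with $\|S\|_q=\Lambda$ on which every estimator of that row's type has error at least $c\,r_n$ with probability at least $3/16$. The error is taken at some fixed pair or as a supremum over pairs, according to the column.*

*(b) For every $\alpha>1/2$ there is $c=c(q,\alpha)>0$ with the following property. For all large $\Lambda$, there are $n\ge2$, $p$ and $S$ with $\|S\|_q\le\Lambda$ on which every estimator with selected landmarks and a fitted matrix has root mean square error at least $\exp(c\Lambda^q)\,n^{-\alpha}$ at some fixed pair.*

Thus all eight rates are optimal. Integrating the tail in (2.5) and taking $N$ large, we also see that the best worst-case constant for Designs II–IV is $\exp(\Theta(\Lambda^q))$ as $\Lambda\to\infty$. For bounded rank, (2.4) makes the constant polynomial in $\Lambda$.

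**REMARK 1.** *Since $M$ is positive semi-definite, $\hat s$ is a Mercer kernel. The all-pairs bounds, multiplied by four, hold for the squared distance $\hat s(x,x)+\hat s(\tilde x,\tilde x)-2\hat s(x,\tilde x)$.*

**REMARK 2.** *The gain is in the number of landmarks. The term $N^{-1/2}$ is unavoidable, since estimating a Bernoulli mean is a special case of the problem. For $q=1$, the order of accuracy that [15] obtains with $N$ landmarks is obtained from the same data with $N^{1/4}$ landmarks, or with $N^{1/3}$ for all pairs.*

Theorem 1 is proved in the appendix.

## 3 Landmark Design for Distance Transfer

### 3.1 Factorizing the Transfer Function

We first write $T$ as a bilinear form in bounded features.

**THEOREM 3.** *Let $0<q<\infty$. There are measurable maps $a,b$ into the unit ball of real $\ell_2$, and an operator $\Sigma=\mathrm{diag}(\sigma_1\ge\sigma_2\ge\dots\ge0)$, such that*

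$$T(x,y)=\langle a(x),\Sigma\,b(y)\rangle,\qquad\|\Sigma\|_q\le D_q(S)^{C_q}.\tag{3.6}$$

*Proof.* For a complex function $F(x,y)$, let $[F]$ be the infimum of $(\sum_j\lambda_j^q)^{1/q}$ over all expansions in measurable functions

$$F(x,y)=\sum_j\lambda_ja_j(x)b_j(y),\qquad \lambda_j\ge0,\quad\sum_j|a_j(x)|^2\le1,\quad\sum_j|b_j(y)|^2\le1.$$

With $\beta=q/(q+1)$, we have

$$[FG]\le[F][G],\qquad\Big[\sum_lF_l\Big]^\beta\le\sum_l[F_l]^\beta.\tag{3.7}$$

The first rule follows by multiplying expansions. For the second, take expansions of costs $c_l$ and put $Z=\sum_lc_l^\beta$ and $w_l=c_l^\beta/Z$. In the $l$th expansion, multiply both feature maps by $\sqrt{w_l}$ and divide the coefficients by $w_l$. The concatenation has cost $(\sum_l(c_l/w_l)^q)^{1/q}=Z^{1/\beta}$.

Write $\Lambda=\|S\|_q$. In the singular bases of $S$ we have $t:=x^\top Sy=\sum_i\gamma_ix_iy_i$, so $[t]\le\Lambda$.

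*Step 1: one frequency.* Let $H_m$ be the orthonormal Hermite polynomials of the standard Gaussian. Mehler's formula states that, for complex $|\zeta|<1$,

$$\sum_{m\ge0}\zeta^mH_m(u)H_m(v)=(1-\zeta^2)^{-1/2}\exp\frac{2\zeta uv-\zeta^2(u^2+v^2)}{2(1-\zeta^2)}.$$

For $\gamma>0$ and $\omega\ge0$, set

$$\tau=\frac{(q+2)\gamma}{1+(q+2)\gamma},\qquad\theta=\tau^q,\qquad\rho=\theta\tau,\qquad\kappa^2=\frac{\omega\gamma(1+\rho^2)}{\rho},$$

$$\psi_m(u)=(1+\rho^2)^{1/4}\,\theta^{m/2}H_m(\kappa u)\,e^{-\omega\gamma\rho u^2/2}.$$

Taking $\zeta=\mathrm i\rho$ gives

$$e^{\mathrm i\omega\gamma uv}=\sum_m\tau^m\,\mathrm i^m\psi_m(u)\psi_m(v).\tag{3.8}$$

The coefficients $\tau^m$ do not depend on $\omega$, and their $q$th powers sum to $(1-\theta)^{-1}$. Taking $\zeta=\theta$ gives

$$\sum_m\psi_m(u)^2=\Big(\frac{1+\rho^2}{1-\theta^2}\Big)^{1/2}\exp\Big(\omega u^2\,\frac{\gamma(1-\tau^{q+2})}{\tau(1+\theta)}\Big)\le\frac{e^{\omega u^2}}{\sqrt{1-\theta}}.$$

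Here we used $\rho^2\le\theta$ and $1-\tau^{q+2}\le(q+2)(1-\tau)=\tau/\gamma$.

Now multiply (3.8) over the singular values $\gamma_i$. Since $\sum x_i^2\le1$ and $\sum y_i^2\le1$,

$$[e^{\mathrm i\omega t}]\le Ge^{\omega},\qquad G=\prod_i(1-\theta_i)^{-1/2-1/q}.\tag{3.9}$$

The ratio $-\ln(1-\theta)/\ln(1+\gamma^q)$ is continuous in $\gamma$. It tends to $(q+2)^q$ at zero and to $1/q$ at infinity, so it is bounded. Hence $G\le D_q(S)^{C_q}$.

*Step 2: summing the frequencies.* We use the classical integral

$$f(t)=\frac12+\int_0^\infty\frac{\sin\omega t}{\sinh\pi\omega}\,d\omega.\tag{3.10}$$

Rule (3.7) applies only to sums, so we convert the integral into a series. Put $h=1/(1+\Lambda)$ and expand $e^{\mathrm i\omega t}$ around $jh$ on each interval $[jh,(j+1)h]$. This gives

$$f(t)=\frac12+\mathrm{Im}\sum_{(j,l)\ne(0,0)}c_{jl}\,e^{\mathrm ijht}\frac{(\mathrm it)^l}{l!},\qquad c_{jl}=\int_0^h\frac{u^l\,du}{\sinh\pi(jh+u)},$$

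where $j,l\ge0$. We have $c_{jl}\le3h^le^{-\pi jh}$. For $j=0$ this follows from $\sinh v\ge v$, and for $j\ge1$ from $1/\sinh v\le(2+1/v)e^{-v}$. In particular, the series converges absolutely.

By (3.7), (3.9) and $h\Lambda\le1$, the term $(j,l)$ has cost at most $3Ge^{-2jh}/l!$. The $\beta$th powers of these bounds sum to at most $C_qG^\beta/h$. Thus $T=\mathrm{Re}\,F$ for a function $F$ with $[F]\le C_qG(1+\Lambda)^{1/\beta}$.

Finally, the identity $\mathrm{Re}(a_jb_j)=\mathrm{Re}\,a_j\,\mathrm{Re}\,b_j-\mathrm{Im}\,a_j\,\mathrm{Im}\,b_j$ gives a real expansion in which each coefficient appears twice. Sort the coefficients. Since $D_q(S)\ge2(1+\Lambda^q)$, all factors are absorbed into $D_q(S)^{C_q}$. ∎

### 3.2 Implementation Details

Put $z(y)=\Sigma b(y)$, and let $\phi\otimes z$ denote the operator $u\mapsto\langle z,u\rangle\phi$. Define

$$W=\int\phi(y)\otimes z(y)\,dp(y),\qquad\text{so that}\qquad s(x,\tilde x)=\langle Wa(x),Wa(\tilde x)\rangle.\tag{3.11}$$

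Let $W_N$ be the same average over the pool. Each design builds an operator $\hat W=\sum_{i\le n}h_i\otimes z(y_i)$ with $h_i\in\mathcal H$, and sets $\hat s(x,\tilde x)=\langle\hat Wa(x),\hat Wa(\tilde x)\rangle$. Since $\hat Wa(x)=\sum_iT(x,y_i)h_i$, this is (2.3) with the positive semi-definite matrix $M=[\langle h_i,h_j\rangle]$.

**Design I.** Take the first $n$ pool points and $h_i=\phi(y_i)/n$, so that $M=K/n^2$.

**Design II.** Keep the first $2^Jn$ pool points, with $J$ as large as possible, and halve this set $J$ times. To halve $2m$ points, arrange them in pairs $(y_j,y_j')$ and form the vectors

$$u_j=2^{-1/2}\Big(e_j,\ \tfrac12\big(\Psi(y_j)-\Psi(y_j')\big)\Big),\qquad\Psi(y)=B^{-1/2}\phi(y)\otimes b(y),\tag{3.12}$$

where $e_1,\dots,e_m$ is the standard basis of $\mathbb R^m$. Draw signs $\epsilon_j$ for these vectors by the Gram–Schmidt walk (Theorem 4 in the appendix). Keep $y_j$ if $\epsilon_j=1$, and keep $y_j'$ otherwise. For the $n$ surviving points, again take $h_i=\phi(y_i)/n$.

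The other two designs fit the matrix. Let $\Pi_i$ be the orthogonal projection onto the span of $z(y_1),\dots,z(y_i)$, with $\Pi_0=0$. Let $g_i=(I-\Pi_{i-1})z(y_i)$, and set

$$\hat W=\frac1{n-m}\sum_{i=m+1}^n\big(W_N\Pi_{i-1}+\phi(y_i)\otimes g_i\big).\tag{3.13}$$

This operator has the required form because $\hat W=\hat W\Pi_n$.

**Design III.** Take the first $n$ pool points, and use (3.13) with $m=0$.

**Design IV.** Let $m=\lfloor n/2\rfloor$. For $i=1,\dots,m$, choose $y_i$ from the pool to maximize $\|g_i\|$. Draw the remaining landmarks independently and uniformly from the pool, and use (3.13).

## 4 Related Work

The model and the $n^{-1/2}$ bound are due to [15]. The closest faster rates come from discrepancy theory. Karnin and Liberty [12] obtain uniform error $O(\sqrt d/n)$ for averages of analytic functions of a dot product on the unit ball of $\mathbb R^d$, including the sigmoid. Vector-valued versions for softmax attention are given by Liberty, Andoni and Kleiner [13] and by Cohen [5]. Their $1/n$ bounds grow with the key and value dimensions, and the dimension-free uniform bound in [5] has rate $n^{-1/2}$. Schröder and Mackey [16] obtain faster rates with Nyström weights, again depending on dimension. In our problem neither dimension is bounded, and the values $\phi(y)$ may be infinite-dimensional.

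A second line of work starts from a given reproducing kernel space. Kernel thinning [8] integrates one function of that space at a rate close to $1/n$. Low-rank thinning [3], kernel quadrature [11] and sampling recovery [7] turn assumed spectral decay into uniform rates. They do not establish such decay for the logistic model, which is the role of Theorem 3. Summable parameters and Hermite expansions were used to obtain dimension-free rates for Gaussian kernels in [9]. Cohen and DeVore [4] showed that holomorphic maps preserve polynomial decay of Kolmogorov widths, with a loss of one power. Theorem 3 loses nothing in the Schatten exponent.

Our constructions use several known devices. Paired halving follows [8], tensor features appear in [13], and the added unit vectors in (3.12) come from [10]. Formula (3.13) is a sequential form of control variates, as in [14]. Lemma 2 adapts the determinant argument for greedy bases in [6], and Lemma 3 is the classical John–Nirenberg argument. The contributions here are the factorization, the resulting rates for the transferred similarity, and the matching lower bounds.

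## 5 Worst-Case Instances

In this section, we prove Theorem 2. We always take $k\equiv1$ and $\tilde x=0$, so that

$$s(x,0)=\tfrac12\int T(x,y)\,dp(y).$$

### 5.1 Optimality of the Rates

For the first three designs, take both spaces to be one-dimensional, with $S=\Lambda$. Put $\delta=f(\Lambda)-\frac12$.

*Design I.* Let $p$ be uniform on $\{-1,1\}$. The error at $x=1$ is $\delta|\bar y|/2$, where $\bar y$ is the mean of the landmarks. We have $\mathbb E\bar y^2=1/n$ and $\mathbb E\bar y^4\le3/n^2$. The Paley–Zygmund inequality gives $|\bar y|\ge1/(2\sqrt n)$ with probability at least $3/16$.

*Designs II and III.* Let $p$ put mass $1/(2n)$ at $1$ and the rest at $0$. Then $s(\pm1,0)=\frac14\pm\frac{\delta}{4n}$.

If $M=K/n^2$, then $\hat s(1,0)=\frac14+\frac{j\delta}{2n}$ for an integer $j$. The error is therefore always at least $\delta/(4n)$.

If the landmarks are i.i.d., they all equal $0$ with probability at least $1/2$. In that event $v(1)=v(-1)$, so the error is at least $\delta/(4n)$ at one of $x=\pm1$. Hence one of these two fixed points has that error with probability at least $1/4$.

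*Design IV.* Let $p$ be uniform on the standard basis of $\mathbb R^{2n}$, and let $S=\gamma I$ with $\gamma=\Lambda(2n)^{-1/q}$. At least $n$ basis vectors are not landmarks. If $x$ is supported on the corresponding coordinates, then $v(x)=v(-x)$, while

$$s(x,0)-s(-x,0)=\frac1{4n}\sum_j\tanh(\gamma x_j/2).\tag{5.14}$$

Give $x$ the value $n^{-1/2}$ on $n$ unused coordinates. Then (5.14) shows that the supremum error is always at least $cn^{-1/2-1/q}$.

For a fixed pair, note that some fixed $e_j$ is unused with probability at least $1/2$. By (5.14), one of $x=\pm e_j$ then has error at least $cn^{-1-1/q}$ with probability at least $1/4$.

The bounds for Design IV apply to every design, and a fixed-pair lower bound also applies to the supremum. This covers all entries of Table 1 and proves part (a). ∎

Taking $\gamma=\Lambda$ in the last instance shows that a bound on the operator norm alone permits no all-pairs rate faster than $n^{-1/2}$.

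### 5.2 Optimality of the Constant

Put $R=\pi^2/((2\alpha-1)\ln2)$. Let $d$ be the largest odd integer with $R^qd\le\Lambda^q$, and let $S=RI_d$. Let $p$ be uniform on the points of the cube $Q=\{\pm d^{-1/2}\}^d$ whose first coordinate is positive. Take $n=2^{d-2}$.

For $A\subseteq\{1,\dots,d\}$, write $w_A(x)=\prod_{j\in A}(\sqrt d\,x_j)$. With $\vartheta=R\omega/d$, we have on $Q\times Q$

$$e^{\mathrm i\omega R\langle x,y\rangle}=\prod_j(\cos\vartheta+\mathrm i\,d\,x_jy_j\sin\vartheta).$$

By (3.10), it follows that

$$T(x,y)=\frac12+\sum_{|A|\text{ odd}}\pm\lambda_{|A|}\,w_A(x)w_A(y),\qquad\lambda_l=\int_0^\infty\frac{\sin^l\vartheta\,\cos^{d-l}\vartheta}{\sinh\pi\omega}\,d\omega.$$

Let $P=\pi d/R$. Since $l$ and $d$ are odd, the numerator is nonnegative for $\omega\in[0,P]$ and changes sign under $\omega\mapsto\omega+P$. For large $d$,

$$\sum_{j\ge0}\frac{(-1)^j}{\sinh\pi(\omega+jP)}\ge\frac{1-e^{-\pi P}}{\sinh\pi\omega}\ge e^{-\pi\omega}.$$

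Hence $\lambda_l\ge\int_0^P\sin^l\vartheta\cos^{d-l}\vartheta\,e^{-\pi\omega}d\omega$. For $\vartheta\in[\pi/4-1/d,\pi/4]$, the trigonometric factor is at least $2^{-d/2}(1-2/d)^d$. So for large $d$ and every odd $l$,

$$\lambda_l\ge\lambda_*:=\frac1{10R}\,2^{-d/2}e^{-\pi^2d/(4R)}.$$

Now fix any landmarks and any $M$, and let $\nu=p-\sum_i(M\mathbf 1)_i\delta_{y_i}$. Then $s(x,0)-\hat s(x,0)=\frac12\int T(x,y)\,d\nu(y)$. The signed measure $\nu$ lives on the half cube, and it has mass $2^{1-d}$ at each of at least $2^{d-2}$ points.

On the half cube, $\sum_{|A|\text{ odd}}w_A(y)w_A(y')$ equals $2^{d-1}$ if $y=y'$ and zero otherwise. Therefore

$$\sum_{|A|\text{ odd}}\Big(\int w_A\,d\nu\Big)^2=2^{d-1}\sum_y\nu(y)^2\ge\frac12.$$

By Parseval's identity, the squared error averaged over $x\in Q$ is at least $\lambda_*^2/8$. Averaging also over the randomness of the estimator, some fixed $x$ has root mean square error at least $\lambda_*/3$.

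By the choice of $R$, the product $n^\alpha\lambda_*$ is a constant depending on $\alpha$ times $2^{(2\alpha-1)d/4}$. Since $d\ge(\Lambda/R)^q-2$, this proves part (b). ∎

## 6 Conclusion

We have determined how fast the transferred similarity can converge in the number of landmarks. Under a trace norm bound, selecting the landmarks and fitting the matrix each improve the all-pairs rate by a factor $n^{-1/2}$. Together they reach $n^{-2}$ for a fixed pair. The constants are independent of dimension, and their worst-case exponential dependence on the norm is necessary. The results concern accuracy only, and we have not studied the cost of constructing the landmarks.

## Appendix

**Proof of Theorem 1.** By scaling, assume $B=1$. Hilbert–Schmidt operators form a Hilbert space with norm $\|\cdot\|_F$. For a random element $Z$ of a Hilbert space, write $\|Z\|_{L^r}=(\mathbb E\|Z\|^r)^{1/r}$. We begin with three lemmas.

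**LEMMA 1.** *Suppose that $\mathbb E e^{\langle\theta,X\rangle}\le e^{c^2\|\theta\|^2}$ for all $\theta$. Then $\|LX\|_{L^r}\le Cc\sqrt r\,\|L\|_F$ for every Hilbert–Schmidt map $L$ and every $r\ge2$.*

*Proof.* The scalar subgaussian moment bound gives $\|\langle\theta,X\rangle\|_{L^r}\le Cc\sqrt r\|\theta\|$. For an orthonormal basis $(e_j)$, Minkowski's inequality in $L^{r/2}$ then gives

$$\|LX\|_{L^r}^2\le\sum_j\|\langle L^*e_j,X\rangle\|_{L^r}^2\le C^2c^2r\|L\|_F^2.\qquad∎$$

**LEMMA 2.** *For any landmarks, any $m\le n$ and any $r>0$, we have $\sum_{i\le m}\|g_i\|^r\le\sum_{i\le m}\sigma_i^r$.*

*Proof.* Let $I\subseteq\{1,\dots,m\}$ have $j$ elements. The volume spanned by the vectors $z(y_i)$, $i\in I$, is the product of their distances to the spans of their predecessors in $I$. It is therefore at least $\prod_{i\in I}\|g_i\|$.

The vectors $b(y_i)$, $i\in I$, span a volume of at most one, and $\Sigma$ multiplies $j$-dimensional volumes by at most $\sigma_1\cdots\sigma_j$. Thus the product of the $j$ largest $\|g_i\|$ is at most $\sigma_1\cdots\sigma_j$, for every $j\le m$. This is weak log-majorization, which implies the stated inequality between power sums [2, Chapter II]. ∎

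**LEMMA 3.** *Let $(\xi_i)$ be a finite adapted sequence in a Hilbert space with $\sum_i\|\xi_i\|^2\le V^2$ almost surely. Let $\mathbb E_{i-1}$ denote conditional expectation given the past. For every integer $l\ge1$, with probability at least $1-4^{-l}$,*

$$\Big\|\sum_i(\xi_i-\mathbb E_{i-1}\xi_i)\Big\|\le4Vl.$$

*Proof.* Assume $V>0$. The partial sums form a martingale whose increments have norm at most $2V$. After any stopping time, the remaining displacement has conditional second moment at most $V^2$. By Doob's inequality, the martingale later moves a distance of at least $2V$ with conditional probability at most $1/4$.

Restart each time such a move is completed. With probability at least $1-4^{-l}$, fewer than $l$ moves are completed. Each completed move has length at most $4V$, and the unfinished one has length less than $2V$. ∎

We also need the following known result.

**THEOREM 4 (Gram–Schmidt walk [1]).** *Given finitely many vectors $u_j$ of Euclidean norm at most one, a randomized algorithm returns signs $\epsilon_j$ such that $\mathbb E\exp\langle\theta,\sum_j\epsilon_ju_j\rangle\le\exp(20\|\theta\|^2)$ for all $\theta$.*

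We now bound the error of each design by $C_q\|\Sigma\|_q^2(\ell r_n+\sqrt{\ell/N})$. Together with Theorem 3, this proves Theorem 1.

Moment bounds are converted to tail bounds by Markov's inequality with $r=\ell+2$, and Lemma 3 is used with $l=\lceil\ell\rceil+2$. Each resulting event fails with probability at most $\mu/5$, and each claim uses at most five events.

Write $E=\hat W-W$, $a=a(x)$ and $\tilde a=a(\tilde x)$. In every design $\|W\|_F\le\sigma_1$ and $\|\hat W\|_F\le2\sigma_1$. Hence

$$|\hat s-s|\le2\sigma_1(\|Ea\|+\|E\tilde a\|)\le4\sigma_1\|E\|_F.\tag{A.1}$$

We also have

$$\sigma_j\le\|\Sigma\|_q\,j^{-1/q},\qquad U:=\Big(\sum_{j\le n}\sigma_j^2\Big)^{1/2}\le\|\Sigma\|_q\max(1,n^{1/2-1/q}).\tag{A.2}$$

*Design I.* Symmetrize $W_N-W$ with independent random signs. Apply Lemma 1 to these signs, with $L$ sending $e_i$ to $\phi(y_i)\otimes z(y_i)/N$, where $y_i$ runs over the pool. This gives

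$$\|W_N-W\|_{L^r}\le C\sigma_1\sqrt{r/N}.\tag{A.3}$$

Using (A.3) with $n$ in place of $N$, together with (A.1), proves the claim for all pairs.

*Design II.* The initial truncation keeps more than half of the pool, so we may assume $N=2^Jn$. The step from $2m$ to $m$ points changes the average of $\Psi$ by

$$X_m=\frac1{2m}\sum_{j\le m}\epsilon_j\big(\Psi(y_j)-\Psi(y_j')\big).$$

Condition on the current points, and apply Theorem 4 and Lemma 1. The second block of (3.12) gives $\|LX_m\|_{L^r}\le C\sqrt r\|L\|_F/m$ for every fixed $L$. The first block shows that the sign vector itself is subgaussian. Since $X_m$ is its image under a map of Hilbert–Schmidt norm at most $m^{-1/2}$, we also get $\|X_m\|_{L^r}\le C\sqrt{r/m}$.

Let $X$ be the sum of $X_m$ over $m=n,2n,\dots,N/2$. Summing the geometric series gives

$$\|LX\|_{L^r}\le C\sqrt r\,\|L\|_F/n,\qquad\|X\|_{L^r}\le C\sqrt{r/n}.\tag{A.4}$$

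Now $E=X\Sigma+(W_N-W)$, and

$$\hat s-s=\langle Wa,E\tilde a\rangle+\langle W\tilde a,Ea\rangle+\langle Ea,E\tilde a\rangle.$$

By (A.3) and (A.4), the last term is at most $\|E\|_F^2\le C\sigma_1^2\ell/n$ in absolute value. The part $W_N-W$ contributes at most $C\sigma_1^2\sqrt{\ell/N}$ to the first two terms. Both bounds are uniform over pairs. It remains to bound $\langle Wa,X\Sigma\tilde a\rangle$ and the same expression with $a$ and $\tilde a$ exchanged.

For a fixed pair, each is a linear functional of $X$ of norm at most $\sigma_1^2$. By (A.4), its absolute value is at most $C\sigma_1^2\sqrt\ell/n$.

For all pairs, both are bounded by $\|W^*X\Sigma\|_F$. Write $\Sigma=\Sigma'+\Sigma''$, where $\Sigma'$ keeps the first $n$ diagonal entries. The map $X\mapsto W^*X\Sigma'$ has Hilbert–Schmidt norm $\|W\|_F\|\Sigma'\|_F\le\sigma_1U$. Moreover, $\|W^*X\Sigma''\|_F\le\sigma_1\sigma_{n+1}\|X\|_F$. Thus (A.4) gives

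$$\|W^*X\Sigma\|_F\le C\sigma_1\sqrt\ell\,\Big(\frac Un+\frac{\sigma_{n+1}}{\sqrt n}\Big).$$

By (A.2), this is the claimed rate.

*Design III.* Put $\xi_i=\phi(y_i)\otimes g_i$, and use the filtration generated by the landmarks. Then $\mathbb E_{i-1}\xi_i=W(I-\Pi_{i-1})$, so

$$E=\frac1n\sum_{i\le n}(\xi_i-\mathbb E_{i-1}\xi_i)+(W_N-W)\,\frac1n\sum_{i\le n}\Pi_{i-1}.$$

The second term has norm at most $\|W_N-W\|_F$, which is controlled by (A.3).

For all pairs, Lemma 2 gives $\sum_i\|\xi_i\|_F^2\le U^2$. By Lemma 3, the first term has norm at most $C\ell U/n$.

For a fixed pair, recall that the $g_i$ are orthogonal. Bessel's inequality gives

$$\sum_i\|\xi_ia\|^2\le\sum_i\langle g_i,a\rangle^2\le\max_i\|g_i\|^2.\tag{A.5}$$

The right side is at most $\sigma_1^2$. By Lemma 3 applied to $(\xi_ia)$, the first term maps $a$ to a vector of norm at most $C\ell\sigma_1/n$. The same holds for $\tilde a$. Both rates now follow from (A.1) and (A.2).

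*Design IV.* The greedy rule ensures that $\|g_1\|\ge\dots\ge\|g_m\|\ge\|g_i\|$ for every $i>m$. Lemma 2 with $r=q$ therefore gives

$$\|g_i\|\le\eta:=\|\Sigma\|_q\,m^{-1/q}\qquad(i>m).$$

Condition on the pool. For $i>m$, the operators $\xi_i=\phi(y_i)\otimes g_i$ satisfy $\mathbb E_{i-1}\xi_i=W_N(I-\Pi_{i-1})$. Hence

$$\hat W-W_N=\frac1{n-m}\sum_{i>m}(\xi_i-\mathbb E_{i-1}\xi_i).$$

Since $\sum_{i>m}\|\xi_i\|_F^2\le n\eta^2$, Lemma 3 gives

$$\|\hat W-W_N\|_F\le C\ell\eta/\sqrt n\le C_q\,\ell\,\|\Sigma\|_q\,n^{-1/2-1/q}.$$

For a fixed $a$, inequality (A.5) restricted to $i>m$ gives $\sum_{i>m}\|\xi_ia\|^2\le\eta^2$. Lemma 3 then gives

$$\|(\hat W-W_N)a\|\le C\ell\eta/n\le C_q\,\ell\,\|\Sigma\|_q\,n^{-1-1/q},$$

and likewise for $\tilde a$. Combining these bounds with (A.3) and (A.1) completes the proof. ∎

## References

[1] N. Bansal, D. Dadush, S. Garg, and S. Lovett, *The Gram–Schmidt walk: a cure for the Banaszczyk blues*, in Proc. of STOC, 2018.

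[2] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[3] A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, and L. Mackey, *Low-rank thinning*, arXiv:2502.12063, 2025.

[4] A. Cohen and R. DeVore, *Kolmogorov widths under holomorphic mappings*, IMA J. Numer. Anal., 36 (2016).

[5] O. I. Cohen, *Query-oblivious coresets for softmax attention: improved bounds and efficient constructions*, arXiv:2609.06327, 2026.

[6] R. DeVore, G. Petrova, and P. Wojtaszczyk, *Greedy algorithms for reduced bases in Banach spaces*, Constr. Approx., 37 (2013).

[7] M. Dolbeault, D. Krieg, and M. Ullrich, *A sharp upper bound for sampling numbers in $L_2$*, Appl. Comput. Harmon. Anal., 63 (2023).

[8] R. Dwivedi and L. Mackey, *Generalized kernel thinning*, in Proc. of ICLR, 2022.

[9] G. Fasshauer, F. Hickernell, and H. Woźniakowski, *On dimension-independent rates of convergence for function approximation with Gaussian kernels*, SIAM J. Numer. Anal., 50 (2012).

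[10] C. Harshaw, F. Sävje, D. Spielman, and P. Zhang, *Balancing covariates in randomized experiments with the Gram–Schmidt walk design*, J. Amer. Statist. Assoc., 119 (2024).

[11] S. Hayakawa, H. Oberhauser, and T. Lyons, *Positively weighted kernel quadrature via subsampling*, in Proc. of NeurIPS, 2022.

[12] Z. Karnin and E. Liberty, *Discrepancy, coresets, and sketches in machine learning*, in Proc. of COLT, 2019.

[13] E. Liberty, A. Andoni, and E. Kleiner, *Nearly optimal attention coresets*, arXiv:2605.05602, 2026.

[14] C. Oates, M. Girolami, and N. Chopin, *Control functionals for Monte Carlo integration*, J. R. Stat. Soc. B, 79 (2017).

[15] G.-J. Qi, C. Aggarwal, and T. Huang, *Transfer learning of distance metrics by cross-domain metric sampling across heterogeneous spaces*, in Proc. of SIAM International Conference on Data Mining, 2012.

[16] T. Schröder and L. Mackey, *WildCat: near-linear attention in theory and practice*, arXiv:2602.10056, 2026.
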